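\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\half}{\frac{1}{2}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vsig}{\varsigma}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\Pmin}{\Pi_{\min}}

\begin{document}

\title{Global Minimization of Submodular Polynomials over a Box:\\
Polynomial Time up to Degree Three, NP-Hard in Degree Four}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A polynomial is submodular on a box if its mixed second derivatives are
nonpositive there. We determine for which degrees such polynomials, given by
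rational data, can be globally minimized to high accuracy. Up to degree three,
a point whose value is within $\eps$ of the minimum over the box is found
deterministically in time polynomial in the input length and $\log(1/\eps)$.
In degree two an exact minimizer is found in polynomial time. No convexity is
assumed. The $\log(1/\eps)$ bound remains valid if one adds lower
semicontinuous piecewise cubic potentials in the single variables, and it
extends to submodular quartics with concave leading form. For general
submodular quartics the same task is NP-hard, both on a box and without
constraints, already for a network of convex springs with one concave quadratic
term. It is also NP-hard for submodular quadratics if constraints
$x_i-x_j\le c_{ij}$ are allowed. As an application, a class of unconstrained
double-well problems is solved for every source term, including cases in which
the canonical dual problem has a gap.
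\end{abstract}

\section{Introduction}

This paper concerns the cost of solving, to any prescribed number of digits,
the global optimization problem
\begin{equation}
(\calP):\quad \min\Big\{\Pi(x)=W(x)+\sum_{i=1}^n U_i(x_i)\;\Big|\;
x\in\calX=\prod_{i=1}^n[\alpha_i,\beta_i]\Big\}.
\end{equation}
Here $W$ is a polynomial. It contains the interaction of the variables,
including a quadratic term $\half\la x,Ax\ra$ and a source term $-\la x,f\ra$.
The potentials $U_i$ may have many wells, corners and jumps. We write $\Pmin$
for the optimal value.

Without a restriction on the interaction, $(\calP)$ contains the maximum cut
problem. In many physical systems, however, raising one variable never lowers
the force on another. Scalar models of phase transitions, ferromagnets and
networks of convex springs on a line are of this kind. Let $x\wedge y$ and
$x\vee y$ denote the coordinatewise minimum and maximum.

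\begin{definition}[Submodularity]
A function $\Pi$ on a set closed under $\wedge$ and $\vee$ is
\emph{submodular} if
\begin{equation}
\Pi(x\wedge y)+\Pi(x\vee y)\le \Pi(x)+\Pi(y)\qquad\text{for all }x,y.
\end{equation}
\end{definition}

A smooth function on a box is submodular exactly when its mixed second
derivatives are nonpositive, and terms in a single variable do not affect the
property \cite{Topkis}. We use the following assumptions.

\begin{itemize}
\item[(A1)] The bounds $\alpha_i<\beta_i$ are rational, and $W$ is a rational
polynomial of degree at most four. Each $U_i$ is lower semicontinuous. It is
given by a list of rational \emph{knots}, including $\alpha_i$ and $\beta_i$,
by rational values at the knots, and by a rational polynomial of degree at most
four on each \emph{piece}, i.e., each open interval between consecutive knots.
\item[(A2)] $\partial^2W/\partial x_i\partial x_j\le0$ on $\calX$ for all
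$i\ne j$.
\item[(A3)] The homogeneous part of degree four of $W$ is concave, and on every
piece the coefficient of $x_i^4$ in $U_i$ is nonpositive.
\end{itemize}

Assumption (A3) holds automatically when all degrees are at most three. The
source $f$ and the diagonal of $A$ are arbitrary, so $\Pi$ can have
exponentially many local minimizers. Numbers are written in binary and running
times count bit operations.

Our starting point is the triality theory of Gao and Wu \cite{GaoWu}. It
identifies a global minimizer of a nonconvex energy whenever a certain matrix,
attached to a critical point of the canonical dual problem, is positive
semidefinite. Following \cite{Gao07}, they suggest that problems without such a
critical point could be NP-hard, and they end by asking for a quantitative
study of this situation. Submodular energies are a natural test. The dual
criterion already fails for them in two variables, while discretization solves
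them to low accuracy. What is left to decide is whether each further digit can
be had at polynomial cost, as in convex programming.

We show that the answer depends on the degree. Section 2 recalls the canonical
dual criterion and the known algorithms. Section 3 proves that under
(A1)--(A3) Problem $(\calP)$ can be solved within $\eps$ in time polynomial in
the input length and $\log(1/\eps)$, and exactly if all degrees are at most
two. Section 4 proves NP-hardness when (A3) is dropped, and also for quadratics
when difference constraints are added to the box. An application to double-well
lattices is given in Section 5. Section 6 returns to the relation between
duality gaps and hardness, and Section 7 lists what remains open.

\section{Canonical Duality, Submodularity, and Open Problem}

An energy on $\R^n$ is in \emph{canonical form} \cite{GaoWu} if
\begin{equation}\label{canon}
\Pi(x)=V(\Lambda(x))+\half\la x,Ax\ra-\la x,f\ra,\qquad
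\Lambda_k(x)=\half\la x,B^kx\ra+\la b^k,x\ra ,
\end{equation}
with $V$ strictly convex. Let $V^*$ be the conjugate of $V$, and put
\[
\Xi(x,\vsig)=\la\Lambda(x),\vsig\ra-V^*(\vsig)+\half\la x,Ax\ra-\la x,f\ra,
\qquad G(\vsig)=A+\sum_k\vsig_kB^k .
\]
Since $\Xi(x,\vsig)\le\Pi(x)$, the number $\inf_x\Xi(x,\vsig)$ is a lower bound
for $\Pi$. If $(\bar x,\bar\vsig)$ is a critical point of $\Xi$ with
$G(\bar\vsig)\succeq0$, then
\begin{equation}\label{cert}
\Pi(\bar x)=\Xi(\bar x,\bar\vsig)=\min_x\Xi(x,\bar\vsig),
\end{equation}
so $\bar x$ is a global minimizer. This is the criterion of Gao and Strang
\cite{GaoStrang}. It gives no information when $G(\bar\vsig)$ is indefinite.

A different source of tractability is combinatorial. Submodular functions on
finite sets can be minimized in polynomial time \cite{GLS,IFF,Schrijver}. For a
Lipschitz submodular function on a box one can therefore introduce a fine grid.
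This approach is developed by Ishikawa \cite{Ishikawa} for pair interactions on
a grid, and by Bach \cite{Bach} and Axelrod, Liu and Sidford \cite{ALS} in
general. Its cost is polynomial in $1/\eps$ and in the Lipschitz constant,
hence exponential in the number of digits. A method that uses only values of a
Lipschitz function cannot avoid this, because every function of one variable is
submodular.

For a quadratic $\half\la x,Ax\ra-\la x,f\ra$ on $[-1,1]^n$ with $A_{ij}\le0$
for $i\ne j$, several special cases are understood. The problem is convex if
$A\succeq0$. It is a minimum cut problem if the diagonal of $A$ is nonpositive
\cite{PR}. Its semidefinite relaxation is exact if $f\ge0$ \cite{KK}. Burer,
Natarajan and Willemsen \cite{BNW} study a stronger relaxation for arbitrary
$f$ and prove that it is exact for $n\le3$. Han, G\'omez and Pang \cite{HGP}
solve convex submodular problems with indicator variables in polynomial time.
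Without the sign condition, quadratic programming with one negative eigenvalue
is NP-hard \cite{PV}, and so is quartic minimization over a box when the
interaction graph is a path \cite{DK}.

This leaves the following problem: \emph{can an explicitly given submodular
polynomial of fixed degree be minimized over a box in time polynomial in the
input length and $\log(1/\eps)$?} To our knowledge, neither an algorithm nor a
hardness result was available for any degree greater than one.

\section{Polynomial-Time Theory}

\begin{theorem}[Polynomial Solvability]\label{thm:poly}
There is a deterministic algorithm which, given an instance of $(\calP)$
satisfying \textup{(A1)--(A3)} and a tolerance $\eps=2^{-b}$,
$b\in\mathbb{N}$, returns a rational point $x\in\calX$ with
\[
\Pi(x)\le\Pmin+\eps
\]
in time polynomial in the length of the instance and in $b$.

If $W$ and all pieces of the $U_i$ have degree at most two, an exact global
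minimizer can be computed in polynomial time.
\end{theorem}

\noindent\textbf{Proof.} Below, ``polynomial'' means polynomial in the length
of the instance and in $b$. We divide each axis into polynomially many
intervals. We then maintain a lattice of product cells, all of them nearly
optimal, and repeatedly halve their distance from optimality.

\begin{itemize}\item Step 1. The cells.\end{itemize}

From the coefficients we compute a power of two $M\ge1$, of polynomial bit
length, such that $\beta_i-\alpha_i\le M$, $|\Pi|\le M$ on $\calX$, and
\begin{equation}\label{lip}
|\Pi(x)-\Pi(y)|\le M\|x-y\|_\infty
\end{equation}
whenever, for every $i$, either $x_i=y_i$ or both lie in the same piece. Let
$P$ be the total number of pieces, let $J$ be the least integer with
$M^22^{-J}\le\eps/(8n^2)$, and put
\[
K=100\,n^3PJ .
\]

Consider a piece $(a,a+2\omega)$. For $j=1,\dots,J$, cut
$[a+2^{-j}\omega,\,a+2^{1-j}\omega]$ into $K$ closed intervals of equal length,
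and reflect them in the midpoint of the piece. By construction,
\begin{equation}\label{deep}
\text{an interval of length $h$ is at distance at least $Kh$ from both ends of
its piece.}
\end{equation}
For each coordinate $i$, list these intervals and the knots, regarded as
one-point sets, from left to right as $I_i^0,\dots,I_i^{N_i}$. Then
\begin{equation}\label{count}
N:=\sum_iN_i=P(2JK+1)\le3PJK .
\end{equation}

A \emph{label} is an integer vector $\ell$ with $0\le\ell_i\le N_i$. Its cell,
energy and excess are
\[
C(\ell)=\prod_iI_i^{\ell_i},\qquad E(\ell)=\min_{x\in C(\ell)}\Pi(x),\qquad
\delta(\ell)=E(\ell)-\Pmin\ge0 .
\]
If $x\in C(\ell)$ and $x'\in C(\ell')$, then
$x\wedge x'\in C(\ell\wedge\ell')$ and $x\vee x'\in C(\ell\vee\ell')$. By (A2),
$E$ is therefore submodular. Since $\delta\ge0$, this gives
\begin{equation}\label{subadd}
\max\{\delta(\ell\wedge\ell'),\,\delta(\ell\vee\ell')\}
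\le\delta(\ell)+\delta(\ell').
\end{equation}
Fix a label $\ell^*$ that minimizes $E$. Every point of a piece is within
$2^{-J}M$ of one of the intervals in that piece. Hence (\ref{lip}) yields
\begin{equation}\label{star}
\delta(\ell^*)\le M^22^{-J}\le\frac{\eps}{8n^2}.
\end{equation}
In the next steps $\Delta$ is a power of two with $\eps/2\le\Delta\le2M$, and
\[
\eta=\frac{n\Delta}{K^2}\le\Delta .
\]

\begin{itemize}\item Step 2. If $\delta(\ell)\le\Delta$, a rational point
$x\in C(\ell)$ with $\Pi(x)\le E(\ell)+\eta$ can be found in polynomial
time.\end{itemize}

Fix the coordinates of the cell that are knots, and rescale the other $r$
coordinates so that the cell becomes $[0,1]^r$. The case $r=0$ is trivial. On
the cell, $\Pi$ is a polynomial $q(\xi)$. By (\ref{deep}), $q$ agrees with
$\Pi$ on $(-K,K+1)^r$. Thus
\[
q\ge\Pmin\quad\text{on }[-K,K+1]^r .
\]
By (A3), the homogeneous part $q_4$ of degree four of $q$ is concave, and in
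particular $q_4\le0$. Let $\xi\in[0,1]^r$ satisfy $q(\xi)\le\Pmin+2\Delta$, and
let $v$ be a unit vector. Then
\begin{equation}\label{second}
\begin{split}
-4\Delta&\le q(\xi+Kv)+q(\xi-Kv)-2q(\xi)\\
&=K^2\la v,\nabla^2q(\xi)v\ra+2K^4q_4(v)\le K^2\la v,\nabla^2q(\xi)v\ra .
\end{split}
\end{equation}
So every such $\xi$ belongs to
\[
\Omega=\{\xi\in[0,1]^r\mid\nabla^2q(\xi)+\lambda I\succeq0\},\qquad
\lambda=\frac{4\Delta}{K^2}.
\]
For each $v$, the function $\xi\mapsto\la v,\nabla^2q(\xi)v\ra$ has degree at
most two, and its quadratic part $\la v,\nabla^2q_4(\xi)v\ra$ is nonpositive.
It is therefore concave, and $\Omega$ is convex. Put
\[
\hat q(\xi)=q(\xi)+\frac{\lambda}{2}\sum_{i=1}^r\Big(\xi_i-\half\Big)^2 .
\]
This function is convex on $\Omega$, and $q\le\hat q\le q+\eta/2$ on the cell.

For rational $t$, the convex set
$\Omega_t=\{\xi\in\Omega\mid\hat q(\xi)\le t\}$ has an exact polynomial-time
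separation routine. Given a rational $\xi$, first test the bounds. Next test
$\nabla^2q(\xi)+\lambda I\succeq0$ by symmetric Gaussian elimination. If this
fails, we obtain a violating vector $v$ and linearize the concave function
$\la v,\nabla^2q(\cdot)v\ra$ at $\xi$. Finally, if $\xi\in\Omega$ but
$\hat q(\xi)>t$, linearize $\hat q$ at $\xi$. With such a routine and a rational
$\nu>0$, the central-cut ellipsoid method \cite[Theorem 3.2.1]{GLS} either
finds a point of $\Omega_t$ or certifies that its volume is less than $\nu^r$,
in time polynomial in the lengths of the data, of $t$ and of $\nu$.

Take $\nu=\min\{1,\eta/(4M^2)\}$. Suppose that $t\ge E(\ell)+3\eta/4$. By
(\ref{second}), $\Omega_t$ contains all points of the cell with
$q\le E(\ell)+\eta/4$. By (\ref{lip}) these include a cube of side $\nu$, so
the method finds a point. Now bisect on $t$, starting from $t_-=-M$ and
$t_+=M$. Replace $t_+$ by $t$ if a point is found, and $t_-$ by $t$ otherwise.
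At all times $t_-<E(\ell)+3\eta/4$, and we hold a point with $q\le t_+$. When
$t_+-t_-\le\eta/4$, this point has the required property.

\begin{itemize}\item Step 3. Minimization over a lattice of nearly optimal
cells.\end{itemize}

A \emph{quadrant} is a set of labels
$Q=\{\ell\mid\ell_i\ge a,\ \ell_j\le a'\}$, where $0\le a\le N_i$,
$0\le a'\le N_j$, and $i=j$ is allowed. There are at most $(N+n)^2$ quadrants.
Let $\calL$ be a set of labels defined by a list of conditions of the form
$\ell\in Q$ or $\ell\notin Q$, and suppose that $\delta\le\Delta$ on $\calL$.
We claim that in polynomial time we can detect that $\calL$ is empty or compute
a number $m(\calL)$ with
\begin{equation}\label{approx}
\min_{\calL}E\le m(\calL)\le\min_{\calL}E+\kappa,\qquad
\kappa=\frac{\Delta}{8n^2}.
\end{equation}

Identify a label $\ell$ with the set $S=\{(i,a)\mid1\le a\le\ell_i\}$. Apart
from conditions that are trivially true or false, $\calL$ is then described by
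conditions of the three types
\[
e\in S,\qquad e\notin S,\qquad e\in S\Rightarrow e'\in S .
\]
Hence $\calL$ is closed under union and intersection. A search in the graph of
implications decides whether $\calL$ is empty. If it is not, such a search
finds its largest member $\calG$ and, for any $S\subset\calG$, its smallest
member $\overline S$ containing $S$. Define
\[
H(S)=E(\overline S)+\Delta\,(|\overline S|-|S|),\qquad S\subset\calG .
\]
Since $E$ varies by at most $\Delta$ on $\calL$, the submodular function
$E+\Delta|\cdot|$ is nondecreasing on $\calL$. Moreover
$\overline{S\cup S'}=\overline S\cup\overline{S'}$ and
$\overline{S\cap S'}\subset\overline S\cap\overline{S'}$. It follows that $H$ is
submodular, and clearly $\min H=\min_\calL E$. Step 2 provides values
$\widetilde H$ with $H\le\widetilde H\le H+\eta$. Any two of them differ by at
most $R=(N+2)\Delta$.

Let $S^*$ minimize $H$, and let $y^*$ be its indicator vector. Given
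$y\in[0,1]^\calG$, order $\calG$ so that $y_{e_1}\ge y_{e_2}\ge\cdots$, and put
\[
S_k=\{e_1,\dots,e_k\},\qquad s_{e_k}=H(S_k)-H(S_{k-1}),\qquad
\tilde s_{e_k}=\widetilde H(S_k)-\widetilde H(S_{k-1}).
\]
Summation by parts shows that $H(\emptyset)+\la s,y\ra$ is a convex combination
of the numbers $H(S_k)$, $k\ge0$. For $e_k\in S^*$, submodularity gives
$s_{e_k}\le H(S^*\cap S_k)-H(S^*\cap S_{k-1})$, so
$H(\emptyset)+\la s,y^*\ra\le H(S^*)$. Therefore
\begin{equation}\label{greedy}
\min_kH(S_k)-H(S^*)\le\la s,y-y^*\ra\le\la\tilde s,y-y^*\ra+N\eta .
\end{equation}

Start at $y=0$, and repeatedly replace $y$ by the projection $y'$ of
$y-\tau\tilde s$ onto the cube, where $\tau=\eta/(NR^2)$. Each step satisfies
\[
\|y'-y^*\|^2\le\|y-y^*\|^2-2\tau\la\tilde s,y-y^*\ra+\tau\eta .
\]
Initially $\|y-y^*\|^2\le N$. So among the first $\lceil(NR/\eta)^2\rceil$
steps there is one with $\la\tilde s,y-y^*\ra\le\eta$. This number of steps is
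polynomial, because $R/\eta=(N+2)K^2/n$. The iterates have polynomial bit
length, since their coordinates are sums of polynomially many numbers of
polynomial length.

Let $m(\calL)$ be the least value of $\widetilde H$ met in these steps. It is
at least $\min H$. By (\ref{greedy}) and (\ref{count}), it exceeds $\min H$ by
at most
\begin{equation}\label{balance}
(N+2)\eta\le9PJK\cdot\frac{n\Delta}{K^2}=\frac{9\Delta}{100n^2}\le\kappa .
\end{equation}
This proves (\ref{approx}).

\begin{itemize}\item Step 4. Halving the excess.\end{itemize}

We maintain a list of forbidden quadrants such that the set $\calL$ of labels
lying in none of them satisfies
\begin{equation}\label{inv}
\ell^*\in\calL,\qquad\delta\le\Delta\ \text{ on }\calL .
\end{equation}
This holds for the empty list and $\Delta=2M$. Suppose that it holds with
$\Delta>\eps/2$. Apply Step 3 to $\calL$, and to $\calL\cap Q$ for every
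quadrant $Q$. Forbid $Q$ if
\[
\calL\cap Q=\emptyset\qquad\text{or}\qquad m(\calL\cap Q)>m(\calL)+\kappa,
\]
and let $\calL'\subset\calL$ be the set of labels that remain. If
$\ell^*\in Q$, then
$m(\calL\cap Q)\le E(\ell^*)+\kappa\le m(\calL)+\kappa$. Hence
$\ell^*\in\calL'$.

Let $\ell\in\calL'$. For all $i$ and $j$, the quadrant
$\{k\mid k_i\ge\ell_i,\ k_j\le\ell_j\}$ contains $\ell$ and so was not
forbidden. By (\ref{approx}) and (\ref{star}), it contains a label $k^{ij}$
with
\[
\delta(k^{ij})\le\delta(\ell^*)+2\kappa\le\frac{\Delta}{2n^2}.
\]
The label $\bigwedge_jk^{ij}$ is at most $\ell$ in every coordinate, and equals
$\ell_i$ in coordinate $i$. Consequently
\begin{equation}\label{majority}
\ell=\bigvee_{i=1}^n\bigwedge_{j=1}^nk^{ij},
\end{equation}
and (\ref{subadd}) gives
$\delta(\ell)\le\sum_{i,j}\delta(k^{ij})\le\Delta/2$. Thus (\ref{inv}) holds
for $\calL'$ and $\Delta/2$.

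After $\log_2(4M/\eps)$ rounds we have $\Delta=\eps/2$. Step 2, applied to the
largest label in $\calL$, then returns a point with
$\Pi(x)\le\Pmin+\Delta+\eta\le\Pmin+\eps$. This proves the first statement.

\begin{itemize}\item Step 5. The exact solution in degree two.\end{itemize}

Choose a minimizer with as many coordinates at knots as possible, and fix these
coordinates. On the product of the pieces containing the other coordinates,
$\Pi$ is a quadratic $q$, and $\nabla q$ vanishes at the minimizer. If
$\nabla^2q$ were singular, $q$ would be constant on a line through this point.
Following the line to the boundary of the product, and using lower
semicontinuity, we would find a minimizer with more coordinates at knots. So the
minimizer solves a nonsingular rational linear system. By Cramer's rule,
$\Pmin$ is rational with denominator at most a computable number $D$ of
polynomial bit length. The first statement with $\eps<1/(2D^2)$, followed by
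continued fraction rounding, determines $\Pmin$ exactly.

Now treat $i=1,\dots,n$ in turn. Fix $x_i$ at a knot if this leaves the optimal
value unchanged. If no knot does, restrict $x_i$ to the closure of a piece for
which the optimal value is unchanged. Each test is again an instance of
$(\calP)$. In the final problem, no minimizer has an unfixed coordinate at a
knot. By the preceding argument, the unfixed coordinates of a minimizer are the
unique solution of the linear system $\nabla q=0$. \hfill$\Box$

\begin{remark}
The proof rests on the comparison in (\ref{balance}). A nearly optimal cell has
little negative curvature, by (\ref{second}), so its energy can be evaluated
with an error of order $\Delta/K^2$. Submodular minimization amplifies this
error only by the length of a chain, which is of order $K$. Positive curvature
enters neither estimate. This is why stiff springs and nearly singular Hessians
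affect the running time only through the bit length of the data.
\end{remark}

\begin{remark}
Several tools in the proof are known. Partial minimization preserves
submodularity \cite{Topkis}, a fact used with convex cells in \cite{HGP}.
Ahmadi and Zhang \cite{AZ} find local minimizers of cubics through the convex
set on which the Hessian is positive semidefinite. Convexification by a small
separable quadratic is used by Maranas and Floudas \cite{MF}. Step 3 combines
the usual extension from a ring of sets \cite{Schrijver} with the subgradient
method for the Lov\'asz extension \cite{Lovasz}, whose tolerance of noise is
studied in \cite{EJ}. Implications between elements of a minimizer are
maintained in \cite{IFF}, and (\ref{majority}) is the argument behind the
Baker--Pixley theorem for lattices \cite{BP}. The size bound in Step 5 follows
Vavasis \cite{Vavasis}.
\end{remark}

\section{NP-Hardness for the General Case}

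We now show that neither (A3) nor the box can simply be dropped. The reductions
start from the NP-complete problem \textsc{Partition} \cite{GJ}: given positive
integers $a_1,\dots,a_n$, decide whether $\sum_ka_k\sigma_k=0$ for some
$\sigma\in\{-1,1\}^n$. Put $\bar a=\sum_ka_k$.

For $g\in\R^n$ write $g_0=0$ and $g_{-k}=-g_k$. A \emph{signed spring energy}
is a finite sum
\[
\Phi(g)=\sum_{(\phi,i,j)}\phi(g_i-g_j),\qquad -n\le i,j\le n,
\]
of convex functions $\phi:\R\to\R\cup\{+\infty\}$. Its terms are thus convex
functions of $g_k$ or of $g_k\pm g_l$. For example, if $\lambda_k\ge0$ and
$\sum_k\lambda_k\le1$, then
\begin{equation}\label{test}
\|g\|^2+\Big(\sum_k\lambda_kg_k\Big)^2
=\sum_{k<l}\lambda_k\lambda_l(g_k+g_l)^2
+\sum_k\Big(1+2\lambda_k^2-\lambda_k\sum_l\lambda_l\Big)g_k^2
\end{equation}
is a signed spring energy. The signs can be removed by doubling the variables,
as in Gremban's reduction for diagonally dominant linear systems
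\cite{Gremban}.

\begin{lemma}\label{lem:double}
Suppose that $\Psi(g)=\Phi(g)-d\,g_1^2$, where $\Phi$ is a signed spring
energy. For $x=(x_{-n},\dots,x_n)$ with $x_{-1}=0$, put
\begin{equation}\label{doubled}
\Pi(x)=\half\sum_{(\phi,i,j)}\big[\phi(x_i-x_j)+\phi(x_{-j}-x_{-i})\big]
-\frac d4\,x_1^2 .
\end{equation}
Then $\Pi(x)\ge\inf\Psi$ for all $x$, and $\Pi(x)=\Psi(g)$ if $x_i=g_i+g_1$ for
all $i$.
\end{lemma}

\noindent\textbf{Proof.} Given $x$, let $g_i=(x_i-x_{-i})/2$. The mean of
$x_i-x_j$ and $x_{-j}-x_{-i}$ is $g_i-g_j$, and $g_1=x_1/2$. Convexity gives
$\Pi(x)\ge\Psi(g)$. If $x_i=g_i+g_1$, both differences equal $g_i-g_j$.
\hfill$\Box$

\medskip
It remains to find a function $\Psi$ of this type that has $2^n$ wells. Let
\[
t=10^n\bar a,\qquad B=\frac{t^4}{100},\qquad s_k=t^{-2k},\qquad
b_k=t^{3-2k},\qquad c_{kl}=B^{\min\{k,l\}}\Big(\frac23\Big)^{|k-l|}.
\]
With $g_{n+1}=0$, define
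\begin{equation}\label{psi0}
r_k=g_k^2-s_k^2-b_{k+1}g_{k+1},\qquad
\Psi_0(g)=\sum_{k,l=1}^nc_{kl}\,r_kr_l .
\end{equation}

\begin{lemma}\label{lem:springs}
The function $\Psi_0(g)+t^2g_1^2-\|g\|^2$ is a signed spring energy. Its terms
can be taken to be convex rational polynomials of degree at most four,
computable in polynomial time.
\end{lemma}

\noindent\textbf{Proof.} Put $d_l=B^{l-1}b_l^2=100^{1-l}t^2$. Then $d_1=t^2$,
$d_l\ge100$ for $l\le n$, $B\ge100$, and $B^js_j^2=100^{-j}$. Up to affine
terms,
\begin{equation}\label{expand}
\Psi_0=\sum_{k,l}c_{kl}g_k^2g_l^2
-2\sum_k\sum_{l\ge2}c_{k,l-1}b_l\,g_k^2g_l
+\sum_{k,l\ge2}c_{k-1,l-1}b_kb_l\,g_kg_l
-2\sum_{k,j}c_{kj}s_j^2\,g_k^2 .
\end{equation}
For $k\ne l$, let $\theta_{k1}=0$ and, if $l\ge2$,
\[
\theta_{kl}=\frac{c_{k,l-1}\,b_l}{2c_{kl}}=
\begin{cases}3b_l/4,&k<l,\\ b_l/(3B),&k>l.\end{cases}
\]
For each pair $k<l$, put $u=g_k-\theta_{lk}$ and $v=g_l-\theta_{kl}$, and
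consider the two springs
\begin{equation}\label{pair}
\frac{c_{kl}}6\big[(u+v)^4+(u-v)^4\big]
=2c_{kl}u^2v^2+\frac{c_{kl}}3(u^4+v^4).
\end{equation}
The coefficients of $g_k^2g_l^2$, $g_k^2g_l$ and $g_kg_l^2$ in (\ref{pair})
agree with those in (\ref{expand}) by the choice of the shifts. The
coefficients of $g_kg_l$ agree as well. Both vanish if $k=1$, and for $k\ge2$
\[
8c_{kl}\theta_{kl}\theta_{lk}=\frac{2c_{kl}b_kb_l}{B}=2c_{k-1,l-1}b_kb_l .
\]
After subtracting all the springs (\ref{pair}) from
$\Psi_0+d_1g_1^2-\|g\|^2$, we are therefore left with affine terms and the
separable function $\sum_l[\psi_l(g_l)-(e_l+1)g_l^2]$, where
\begin{align*}
\psi_l(w)&=B^lw^4-2c_{l,l-1}b_lw^3+d_lw^2
-\frac13\sum_{k\ne l}c_{kl}(w-\theta_{kl})^4,\\
e_l&=2\sum_jc_{lj}s_j^2+2\sum_{k>l}c_{lk}\theta_{lk}^2
+2\sum_{k<l}c_{lk}\theta_{lk}^2 .
\end{align*}
For $l=1$ the term $-2c_{l,l-1}b_lw^3$ is omitted. We have to show that
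$\half\psi_l''\ge e_l+1$ on $\R$.

Summing geometric series gives
\[
\sum_{k>l}c_{kl}\le2B^l,\qquad\sum_{k<l}c_{kl}\le\frac7{10}B^{l-1}.
\]
Since $\theta_{k1}=0$, it follows that $\half\psi_1''\ge d_1$. For $l\ge2$ and
$w=b_lz$,
\begin{align*}
\frac{\psi_l''(w)}{2d_l}
&\ge6Bz^2-4z+1-\frac75\Big(z-\frac34\Big)^2-4B\Big(z-\frac1{3B}\Big)^2\\
&=\Big(2B-\frac75\Big)z^2+\frac{23}{30}z+\frac{17}{80}-\frac4{9B}
\;\ge\;\frac15,
\end{align*}
because $B\ge100$. The three sums in $e_l$ are at most
\[
2\sum_{j\ge1}100^{-j}<1,\qquad\frac94B^lb_{l+1}^2=\frac9{400}d_l,\qquad
\frac{4d_1}{9B}<1,
\]
respectively. Hence $e_l+1\le9d_l/400+3\le d_l/5$, as required. All numbers
involved have bit length polynomial in $n$ and $\log\bar a$. \hfill$\Box$

\begin{theorem}[NP-Hardness]\label{thm:hard}
For each of the following classes, it is NP-hard to compute the optimal value
within a tolerance $\eps$ that is given in binary.
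\begin{enumerate}
\item Submodular quartics of the form
\begin{equation}\label{network}
\Pi(x)=\sum_{i<j}\phi_{ij}(x_i-x_j)+\sum_i\phi_i(x_i)-c\,x_1^2,
\end{equation}
where $c>0$ is rational and all $\phi_{ij},\phi_i$ are convex rational
polynomials of degree at most four. The domain may be either the box
$\|x\|_\infty\le1$ or the whole space, and one may assume $\Pi\ge0$.
\item Submodular rational quadratics, minimized over the box
$\|x\|_\infty\le1$ subject to rational bounds and difference constraints
$x_i-x_j\le c_{ij}$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof.} A function (\ref{network}) is submodular, since its
mixed derivatives are $-\phi_{ij}''\le0$.

\begin{itemize}\item Proof of the first statement.\end{itemize}

Let $\lambda_k=a_kt^{2k-2n-2}$ and $\Psi=\Psi_0+(\sum_k\lambda_kg_k)^2$. As
$\sum_k\lambda_k\le1$, Lemma \ref{lem:springs} and (\ref{test}) show that
$\Psi+t^2g_1^2$ is a signed spring energy. Lemma \ref{lem:double} produces a
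function $\Pi$ of the form (\ref{network}) in $2n$ variables.

Put $\xi_k=g_k/s_k$, $\rho_k=\xi_k^2-1-\xi_{k+1}/t$ and $\mu=t^{-4n-4}$. Then
$r_k=s_k^2\rho_k$. The matrix with entries
\[
\frac{c_{kl}}{\sqrt{c_{kk}c_{ll}}}=\Big(\frac2{3\sqrt B}\Big)^{|k-l|}
\]
has unit diagonal and off-diagonal row sums less than $1/2$. Hence
$\Psi_0\ge\half\sum_kB^kr_k^2$. Since
$B^ks_k^4=100^{-k}t^{-4k}\ge\mu t^2$, we obtain
\begin{equation}\label{lower}
\Psi=\Psi_0+\mu\Big(\sum_ka_k\xi_k\Big)^2,\qquad
\Psi_0\ge\frac{\mu t^2}2\sum_k\rho_k^2 .
\end{equation}
In particular $\Pi\ge0$.

Suppose that $\sum_ka_k\sigma_k=0$. Define
$\xi_k=\sigma_k\sqrt{1+\xi_{k+1}/t}$ for $k=n,\dots,1$. Then $\rho_k=0$,
$|\xi_k|\le2$ and $|\xi_k-\sigma_k|\le2/t$. Thus
$\Psi\le\mu(2\bar a/t)^2\le\mu/25$. By Lemma \ref{lem:double}, $\Pi$ takes this
value at a point with $\|x\|_\infty\le4t^{-2}\le1$.

Suppose that there is no partition, and let $g$ be arbitrary. If
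$|\rho_k|>1/t$ for some $k$, then (\ref{lower}) gives $\Psi\ge\mu/2$. Otherwise
downward induction gives $|\xi_k|\le2$ and $|\xi_k^2-1|\le3/t$. So every
$\xi_k$ is within $3/t$ of a sign $\sigma_k$, and
\[
\Big|\sum_ka_k\xi_k\Big|\ge1-\frac{3\bar a}t\ge\half .
\]
In both cases $\Psi\ge\mu/4$, and hence $\Pi\ge\mu/4$ on the whole space. The
tolerance $\eps=\mu/10$ therefore decides \textsc{Partition}.

\begin{itemize}\item Proof of the second statement.\end{itemize}

Now take $t=12\bar a$, $s_k=t^{-k}$, $\lambda_k=a_kt^{k-n-1}$ and
$\mu=t^{-2n-2}$. With $g_{n+1}=0$, let
\[
\Psi(g)=\sum_{k=1}^n(n+1-k)\big[(g_{k+1}+s_k)^2-g_k^2\big]
+\Big(\sum_k\lambda_kg_k\Big)^2
\]
if $\pm g_k-g_{k+1}\le s_k$ for all $k$, and $\Psi=+\infty$ otherwise. Up to
affine terms and the indicator functions of these constraints,
$\Psi+(n+1)g_1^2$ equals (\ref{test}). So Lemma \ref{lem:double} applies, and
(\ref{doubled}) is a submodular quadratic under bounds and difference
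constraints.

Put $\xi_k=g_k/s_k$ and $\rho_k=(1+\xi_{k+1}/t)^2-\xi_k^2$. Feasible points
satisfy $\rho_k\ge0$, $|\xi_k|\le2$ and
\[
\Psi=\sum_k(n+1-k)s_k^2\rho_k+\mu\Big(\sum_ka_k\xi_k\Big)^2 .
\]
A partition $\sigma$ gives the feasible point
$\xi_k=\sigma_k(1+\xi_{k+1}/t)$ with $\Psi\le\mu/36$, and the corresponding $x$
lies in the box. Suppose that there is no partition. If $\rho_k>1/t$ for some
$k$, then $\Psi\ge\mu$. Otherwise $|\xi_k^2-1|\le6/t$ for all $k$, and
$\Psi\ge\mu/4$ as before. Again $\eps=\mu/10$ decides \textsc{Partition}.
\hfill$\Box$

\begin{remark}
Up to a constant, the unconstrained quartics (\ref{network}) have the canonical
form (\ref{canon}). Indeed, a convex quartic in one variable $w$ equals
$\alpha(w-\beta)^4$, with $\alpha>0$, plus a convex polynomial of degree at
most two, and
\[
\alpha(w-\beta)^4=\alpha(2\Lambda+\beta^2)^2,\qquad\Lambda=\half w^2-\beta w .
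\]
Thus $V$ is a strictly convex quadratic, every $B^k$ is positive semidefinite
of rank one, and $A$ has nonpositive off-diagonal entries and at most one
negative eigenvalue. As in \cite{PV}, a single concave direction carries the
hardness. The point of Lemma \ref{lem:springs} is that the convex part can be
built from quartic springs alone.
\end{remark}

\section{Application}

Consider the unconstrained lattice model of a phase transition
\begin{equation}\label{lattice}
\min\Big\{\Pi(x)=\sum_{i=1}^n\Big(\frac13|x_i|^3-\half x_i^2\Big)
+\half\sum_{i<j}w_{ij}(x_i-x_j)^2-\la x,f\ra\;\Big|\;x\in\R^n\Big\},
\end{equation}
with rational $w_{ij}\ge0$ and an arbitrary rational source $f$. The potential
is twice continuously differentiable and has two wells, at $\pm1$. The energy
has the form (\ref{canon}) with
\[
\Lambda_i(x)=\half x_i^2,\qquad
V(\xi)=\sum_i\Big(\frac13|2\xi_i|^{3/2}-\xi_i\Big).
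\]
It is coercive. At a critical point, a coordinate of largest absolute value
satisfies $|x_i|^2-|x_i|\le\|f\|_\infty$, so all minimizers lie in the box
$\|x\|_\infty\le1+\|f\|_\infty$. Theorem \ref{thm:poly}, with an interior knot
at zero, solves (\ref{lattice}) in time polynomial in the input length and
$\log(1/\eps)$.

Canonical duality alone does not give this result. Let $n=2$, $w_{12}=1$ and
$f=(1,-1)$. The equilibrium equations are
\[
x_1|x_1|=x_2+1,\qquad x_2|x_2|=x_1-1 .
\]
Let $y\approx0.4534$ be the real root of $y^3+2y=1$, and let
$s=(\sqrt5-1)/2$. There are five solutions:
\[
\begin{array}{ll}
(1,0)\ \text{ and }\ (0,-1),&\Pi=-2/3,\\[2pt]
(1+y^2,y)\ \text{ and }\ (-y,-1-y^2),\qquad&\Pi\approx-0.6837,\\[2pt]
(s,-s),&\Pi=(7-5\sqrt5)/6\approx-0.6967 .
\end{array}
\]
At the global minimizer $(s,-s)$ we have $\bar\vsig_i=s-1$, and
$G(\bar\vsig)$ has the eigenvalues $s\pm1$. It is indefinite. To estimate the
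gap, take the two points $x^\pm=\half(1\pm\sqrt3,\,-1\pm\sqrt3)$. Both have
$x_1-x_2=1$, and the mean of $\Lambda(x^+)$ and $\Lambda(x^-)$ is
$(\half,\half)$. Hence, for every $\vsig$,
\[
\inf_x\Xi(x,\vsig)\le\half\big[\Xi(x^+,\vsig)+\Xi(x^-,\vsig)\big]
\le V\Big(\half,\half\Big)-\half=-\frac56<\Pmin .
\]
By (\ref{cert}), no critical point of $\Xi$ has $G\succeq0$.

The exact part of Theorem \ref{thm:poly} applies to every box-constrained
quadratic program whose off-diagonal entries become nonpositive after reversing
the signs of some variables. One may add arbitrary lower semicontinuous
piecewise quadratic penalties, such as fixed charges, capped $\ell_1$ penalties
and truncated squares. The matrix $A$ need not be positive semidefinite.

\section{Duality Gap, Hidden Convexity, and Complexity}

On a finite domain, the link between a duality gap and hardness is a theorem.
Thapper and \v{Z}ivn\'y \cite{TZ} show that, for a fixed finite family of
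rational cost functions, either the basic linear relaxation solves all
instances or the minimization problem is NP-hard. The results above indicate
how such a link has to be qualified for continuous energies.

First, the gap of the canonical dual is a property of the chosen quadratic
measure $\Lambda$. The class (\ref{lattice}) contains instances with a gap and
is nevertheless solved in polynomial time. The algorithm of Theorem
\ref{thm:poly} does not look for one convex minorant. It convexifies only on
nearly optimal cells and compares the cells through the order structure.

Second, a convex reformulation without a gap does not guarantee high accuracy
at polynomial cost. Every continuous submodular problem on a box has an exact
convex reformulation in terms of probability measures \cite{Bach}, and this
includes the NP-hard class (\ref{network}). There is no conflict with the
algorithms of \cite{ALS,Bach}, because the tolerance in Theorem \ref{thm:hard}
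is exponentially small. The hardness is of the weak type. It shows that, unless
$\mathrm{P}=\mathrm{NP}$, the dependence of those algorithms on the ratio of
the Lipschitz constant to $\eps$ cannot be made polylogarithmic, even for
explicit quartics.

\section{Concluding Remarks}

Assuming $\mathrm{P}\ne\mathrm{NP}$, rational submodular polynomials of degree
at most $d$ can be minimized over a box in time polynomial in the input length
and $\log(1/\eps)$ if and only if $d\le3$. In degree four, the problem stays
polynomial when the leading form is concave, and it is NP-hard when convex
leading forms are allowed. In degree two, it is exactly solvable on a box and
NP-hard under difference constraints.

Two questions are not settled here. The running time in Theorem \ref{thm:poly}
has a large exponent and depends on the bit length of the data. We do not know
a practical version, or a strongly polynomial one for quadratics. Also, neither
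theorem decides the model (\ref{lattice}) with the quartic potential
$(x_i^2-1)^2$ in place of the cubic one. Its leading form is convex, so (A3)
fails, while its springs are linear, so the construction of Section 4 does not
apply.

\end{document}
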